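# Avalanche exponents and Fluctuation-Dissipation Relations in the strongly coupled Wilson-Cowan model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic Wilson-Cowan model, evoked activity has been related to spontaneous activity through the linear noise approximation, which cannot describe avalanches. Here we treat the avalanche regime rigorously, starting from the master equation. We take two populations of equal size in zero external field, and let the number of neurons and the four synaptic weights diverge while the differences between the weights stay fixed. The exponents then depend on the imbalance through one number $\rho$. For avalanche sizes $s$ up to explicit powers of the coupling and of the system size, we prove that there are three phases. For $\rho<1$ the sizes have a power-law tail, whose exponent $\tau$ solves an explicit equation and varies continuously between $1$ and $3/2$. For $\rho=1$, which includes the whole balanced line, the tail is proportional to $1/\ln s$ and the limiting durations have exponent $3/2$. For $\rho>1$ a single spike spreads beyond the whole range with probability bounded away from zero. We also find the limit law of the response to a large stimulus in the same range, applied equally to both populations. For $\rho\le1$ this law is fixed by the avalanche exponent and the single-neuron decay rate, which gives a nonlinear Fluctuation-Dissipation Relation with no further parameter.

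## I. Introduction

The cortex is active in the absence of stimuli. This activity shapes evoked responses [1], and it often comes in avalanches with broadly distributed sizes [2]. Fluctuation-Dissipation Relations (FDRs) [3] suggest that the response might be computed from the spontaneous signal. For the stochastic version of the Wilson-Cowan model [4], such a relation was derived under the balance condition by Sarracino et al. [5] and extended to imbalanced weights by Nandi et al. [6]. Both works use the linear noise approximation. Its limits appear in [6], where simulations at low activity needed up to $10^{14}$ neurons to match the theory.

Avalanches lie outside that approximation, and their origin in this model has been debated. Benayoun et al. [7] observed them away from any bifurcation, when excitation and inhibition are strong and nearly cancel, and attributed them to balanced amplification [8]. Di Santo et al. [9] raised the problem of their exponents. For a Langevin version of the model they fitted $3/2$ for durations and $4/3$ for sizes, and concluded that scale invariance is only approximate, with no simple limit in which it becomes exact. At fixed weights, a critical point was identified in [10] and the transitions were classified in [11]. These transitions require tuning. For synapses of order $N^{-1/2}$ [12], random mean-field limits have been proved for related models [13,14], but those theorems do not concern avalanche laws.

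In this paper we show that strong coupling is a limit in which the problem can be solved, throughout the imbalance plane introduced in [6]. For equal populations and zero field, we obtain the avalanche size exponent in a window that grows with the coupling and the system size. Scale invariance holds in an open region of parameters, and the exponent varies continuously with the imbalance. In the same window we compute the response to a large symmetric stimulus. Eliminating the imbalance between the two results gives an FDR for avalanching activity.

The proofs draw on several known ideas. A bias at one site of a random walk survives in the scaling limit [15], and such a skewness changes the persistence exponents of additive functionals [16,17]. The tail exponent of a multiplicative process is the root of a moment equation [18]. Nearly critical chains can be controlled by Lyapunov functions [19]. What is new here is the reduction of the network to this mechanism, its explicit solution, and error bounds for finite networks.

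Section II defines the model and its limit. Sections III and IV state the results on avalanches and on the response, and Sec. V discusses their scope. All proofs are in the Appendix.

## II. The stochastic Wilson-Cowan model

The network has $N/2$ excitatory and $N/2$ inhibitory neurons, of which $k$ and $l$ are active. We write
$$n=k+l,\qquad d=k-l .$$
Each active neuron becomes quiescent at rate $\alpha$. The total activation rates of the two populations are
$$r_E=(N/2-k)f(S_E),\qquad r_I=(N/2-l)f(S_I),\qquad f(S)=\beta\tanh S^+, \tag{1}$$
where $S^+=\max(S,0)$ and
$$S_E=\tfrac2N(w_{EE}k-w_{EI}l),\qquad S_I=\tfrac2N(w_{IE}k-w_{II}l).$$

The external field is zero, so $(0,0)$ is absorbing. An infinitesimal field would only restart the silent network, and spontaneous activity is then a sequence of independent avalanches. An *avalanche* is the trajectory from $(1,0)$ to $(0,0)$. Its size $A$ is the number of activations, including the first, and its duration is $T$.

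Following [6], we set
$$w_{II}=w,\quad w_{EE}=w+w_0,\quad w_{EI}=w_{II}+\delta_{EI},\quad w_{IE}=w_{EE}+\delta_{IE}.$$
The balance condition is $\delta_{EI}=\delta_{IE}=0$. With $u_E=w_0-\delta_{EI}$ and $u_I=w_0+\delta_{IE}$, the inputs read
$$\tfrac N2S_E=(w+\delta_{EI})d+u_Ek,\qquad \tfrac N2S_I=wd+u_Ik. \tag{2}$$

### A. Strong coupling limit

Throughout, $\alpha,\beta>0$ and the real numbers $w_0,\delta_{EI},\delta_{IE}$ are fixed, while $N$ and $w$ tend to infinity at any relative speed. The large parameter is
$$M=\begin{cases}\min(N,w^2),&u_E=u_I,\\ \min(N,w),&u_E\ne u_I.\end{cases} \tag{3}$$
On any finite set of states, the dynamics converges to the following process, which we call the *urn*.

* For $d<0$ there are no activations, and each active neuron decays at rate $\alpha$.
* For $d>0$ activations follow one another instantaneously, each excitatory or inhibitory with probability $1/2$, until $d=0$. We call this a burst.
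* For $d=0$ activations occur at rates $\beta u_E^+k$ and $\beta u_I^+k$, and each active neuron decays at rate $\alpha$.

The imbalance thus survives only on the diagonal $d=0$. The urn leaves the diagonal towards $d>0$ with probability $\theta=\rho/(1+\rho)$, where
$$\rho=\frac{\alpha+\beta u_E^+}{\alpha+\beta u_I^+}. \tag{4}$$

## III. Avalanche distributions

Define
$$\Phi(x)=\frac{\Gamma(x+\frac12)}{\Gamma(x)},\qquad \Omega(\mu)=-\frac{\Phi(\mu)}{\Phi(-\mu)}=\frac{\Gamma(\frac12+\mu)\,\Gamma(1-\mu)}{\Gamma(\frac12-\mu)\,\Gamma(1+\mu)} . \tag{5}$$
Since $\Gamma'/\Gamma$ is increasing, $\Omega$ is strictly decreasing on $(-\frac12,\frac12)$. It equals $1$ at $\mu=0$ and tends to $0$ as $\mu\to\frac12$.

**Theorem 1.** *Consider the model of Sec. II and fix $\epsilon\in(0,1)$. There are constants $c,C>0$ such that the following hold for all large $M$ and all $2\le s\le M^{1-\epsilon}$.*

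*(a) If $\rho<1$, let $\tau\in(1,\frac32)$ be the solution of $\Omega(\tau-1)=\rho$. Then*
$$c\,s^{1-\tau}\le P(A>s)\le C\,s^{1-\tau}. \tag{6}$$

*(b) If $\rho=1$, there is a finite $c_*\ge2$ such that*
$$P(A>s)\,\ln s\to c_* \tag{7}$$
*as $s,M\to\infty$ in this range. Moreover,*
$$\lim_{M\to\infty}P(T>t)\sim\frac{c_*}{\sqrt{4\pi\alpha t\ln2}}\qquad(t\to\infty). \tag{8}$$
*If $u_E,u_I\le0$, then $c_*=2$.*

*(c) If $\rho>1$, then $P(A>s)\ge c$.*

In case (b) we put $\tau=1$.

The mechanism is as follows. Let $(k,k)$ and $(k',k')$ be consecutive visits to the diagonal. The Appendix proves a precise form of
$$\mathbb E\,(k'/k)^\mu-1\simeq-\frac{\theta\,\Phi(-\mu)+(1-\theta)\,\Phi(\mu)}{\sqrt k}.$$
The first term comes from bursts and the second from silent decay. They have the same order at every scale $k$, and they cancel when $\Omega(\mu)=\rho$.

### A. Phase diagram

In the imbalance plane the three cases are:

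| Region | $\rho$ | Tail of $A$ |
|---|---|---|
| $\delta_{EI}+\delta_{IE}>0$ and $\delta_{IE}>-w_0$ | $<1$ | $s^{1-\tau}$ |
| $\delta_{EI}+\delta_{IE}=0$, or both $\delta_{EI}\ge w_0$ and $\delta_{IE}\le-w_0$ | $1$ | $1/\ln s$ |
| $\delta_{EI}+\delta_{IE}<0$ and $\delta_{EI}<w_0$ | $>1$ | bounded below |

The last region is bounded by half of the bisector and by a vertical half-line. This recalls the bent transition line found numerically in [6]. In the first region, $\tau=5/4$ at $\rho\simeq0.457$ and $\tau=4/3$ at $\rho\simeq0.308$. The branching-process value $3/2$ is approached only as $\rho\to0$.

Balanced networks fall in case (b) for every $w_0$. In the scaling $w\propto\sqrt N$ of [12], Eq. (7) holds for them up to sizes $N^{1-\epsilon}$, without the tuning $w_0=\alpha/\beta$ that is needed at fixed weights [10].

The definition of an avalanche matters here. A single burst of the urn is a first passage of a simple random walk, so its size has exponent $3/2$ for every $\rho$. A time binning fine enough to separate bursts would measure that exponent instead of $\tau$.

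## IV. Response functions

We now stimulate the silent network by activating $m$ neurons of each type. The function $\Phi$ has the representation
$$\Phi(x)=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-xy})\frac{e^{-y/2}\,dy}{(1-e^{-y})^{3/2}} .$$
It is therefore the Laplace exponent of a strictly increasing Lévy process $\xi$, that is, $\mathbb Ee^{-x\xi(u)}=e^{-u\Phi(x)}$. Let $L_t=\inf\{u:\xi(u)>t\}$, and let $\xi'$ be an independent copy of $\xi$.

**Theorem 2.** *Start the model of Sec. II from $k=l=m$. Let $m,M\to\infty$ with $m\le M^{1-\epsilon}$ for a fixed $\epsilon\in(0,1)$. For every $\rho$ and every fixed $t>0$, $\ln(n_t/n_0)$ converges in law to*
$$X_t=-\alpha t+\xi'(\rho L_{\alpha t}). \tag{9}$$
*The limit satisfies*
$$\mathbb EX_t=-\alpha t+2\rho\,\operatorname{artanh}\sqrt{1-e^{-\alpha t}}, \tag{10}$$
*and $X_t/t\to-\alpha(1-\rho)$ almost surely as $t\to\infty$.*

The limit is random, so the variability between trials does not average out as the stimulus grows. For $\rho<1$ the mean in Eq. (10) first rises, peaks at $\alpha t=-\ln(1-\rho^2)$, and then decays.

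Theorems 1 and 2 together give the FDR.

**Corollary.** *In the setting of Theorem 2 with $\rho\le1$, the limit law of the response depends only on $\alpha$ and on the exponent $\tau$ of spontaneous avalanches. In particular,*
$$\mathbb EX_t=-\alpha t+2\,\frac{\Gamma(\tau-\frac12)\,\Gamma(2-\tau)}{\Gamma(\frac32-\tau)\,\Gamma(\tau)}\,\operatorname{artanh}\sqrt{1-e^{-\alpha t}} . \tag{11}$$

The weights, the gain $\beta$ and the system size have dropped out. The late decay rate is $\alpha[1-\Omega(\tau-1)]$. Near $\tau=1$ it takes the Einstein form $D(\tau-1)$ with $D=4\alpha\ln2$, the constant that also appears in Eq. (8).

## V. Conclusions

At strong coupling, the Wilson-Cowan network with equal populations and zero field has scale-free avalanches in a whole phase. The avalanche exponent measures the imbalance and predicts the nonlinear response to a large symmetric stimulus. In this regime it plays the role that correlation functions play in the linear theory [5,6].

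The results are asymptotic, and we make no quantitative claim at the value $w\simeq7$ used in [6,7,9]. The duration exponent in Eq. (8) agrees with the fit in [9], where avalanches were defined by a threshold. Equation (6) fixes the exponent but not an amplitude, and nothing is proved for sizes beyond $M^{1-\epsilon}$. Finally, Eq. (4) comes from states in which the large excitatory and inhibitory inputs cancel exactly. It relies on the equality of the two populations, and the unequal case remains open.

## VI. Appendix

### A. Transition rates and excursions

Constants $c,C$ do not depend on $N$ or $w$, and $M$ is taken large. Let $\iota=0$ if $u_E=u_I$ and $\iota=1$ otherwise. Set
$$R=M^{1/2-\epsilon/4},\qquad \eta=\frac{(R+\iota R^2)\ln R}{w}+\frac{R^2}N\le M^{-\epsilon/5}. \tag{12}$$
The *box* is the set $n\le R^2$, $|d|\le R$. The *hybrid* process follows the network inside the box and the urn outside it. We work with the hybrid unless stated otherwise. All estimates also hold for the urn, with $\eta=0$ and no upper bound on $k$.

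Let $v$ be the probability that the next event is an activation, and let $b$ be the mean increment of $d$. In the urn, $(v_\infty,b_\infty)$ equals $(1,0)$ for $d>0$ and $(0,-d/n)$ for $d<0$.

**Lemma 1.** *In the box, for $d\ne0$,*
$$|v-v_\infty|\le C\Big(\frac n{w|d|}+\frac nN\Big),\qquad |b-b_\infty|\le C\Big(\frac1w+\frac{|d|}N+\frac{\iota n}{w|d|}\Big). \tag{13}$$
*For $d<0$ the network and the urn have identical rates, unless $n\ge4$ and $|d|\le\sqrt n$.*

*Proof.* Put $U=r_E+r_I$. Then $v=U/(U+\alpha n)$ and $b=(r_E-r_I-\alpha d)/(U+\alpha n)$. Also
$$r_E-r_I=(N/2-k)[f(S_E)-f(S_I)]-d\,f(S_I),\qquad N|S_E-S_I|\le C(|d|+\iota n).$$
Let $C_1=1+4\max(|u_E|,|u_I|)$.

Suppose first that $w|d|\le C_1n$. The bound on $v$ is then trivial. Since $f$ is bounded and Lipschitz, $|b|+|b_\infty|\le C(|d|/n+\iota)$, which gives the bound on $b$. In this case $n\ge w/C_1\ge4$ and $|d|\le C_1\sqrt n\,R/w\le\sqrt n$.

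Suppose now that $w|d|>C_1n$. By Eq. (2), both inputs have the sign of $d$ and modulus at least $w|d|/N$. If $d<0$, then $U=0$, as in the urn. If $d>0$, then $U\ge c\min(N,wd)$, which bounds $1-v$. Concavity gives $|f(S_E)-f(S_I)|\le f(S)|S_E-S_I|/S$ with $S=\min(S_E,S_I)$. Hence $|b|\le C(d+\iota n)/(wd)+Cd/U$, as required. ∎

An *excursion* is the path from a state with $|d|=1$ to the first state with $d=0$. A *cycle* is a step off the diagonal followed by an excursion. We write $\lambda$ for the number of events in either.

**Lemma 2.** *(i) In any excursion, the mean number of visits to each value of $|d|$ is at most $C$. Moreover, $P(\max|d|\ge y)\le C/y$ and $P(\lambda>y)\le C/\sqrt y$.*

*(ii) From a state with $|d|\le1$ and $n\le2M^{1-\epsilon}$, the probability of leaving the box within $M^{1-3\epsilon/4}$ events is at most $M\exp(-cM^{\epsilon/4})$.*

*Proof.* In the urn, $|d|$ has nonpositive drift off the diagonal. By Lemma 1, its drift in the hybrid at $|d|=j$ is at most
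$$b_j=C\Big(\frac1w+\frac RN+\frac{\iota R^2}{wj}\Big)\mathbf 1_{j\le R},\qquad \sum_jb_j\le C\eta .$$
Define $V(0)=0$, $V(1)=1$ and $V(j+1)-V(j)=\frac{1-b_j}{1+b_j}[V(j)-V(j-1)]$. The increments of $V$ lie in $[\frac12,1]$, and $V(|d|)$ is a supermartingale during an excursion. This gives the bound on $\max|d|$.

The process $V(\min(|d|,j))$ is also a supermartingale, and its mean drops by at least $1/8$ at each visit to $j$. This bounds the number of visits. Consequently
$$P(\lambda>y)\le P(\max|d|\ge\sqrt y)+C\sqrt y/y\le C/\sqrt y .$$

In (ii), $n$ cannot exceed $R^2$ in the allowed number of events. To reach $|d|>R$, some excursion must raise $V(|d|)$ by $R/2-1$. Azuma's inequality and a union bound over the starting step of that excursion give the claim. ∎

### B. Harmonic functions

For a parameter $\sigma$, define the defect of a function $F$ at a state $z\ne(0,0)$ by
$$\mathcal DF(z)=\frac{n}{n+\sigma(1-v)}\,\mathbb E_zF(z')-F(z),$$
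where $z'$ is the next state. For $\sigma\ge0$ the prefactor is the mean of $e^{-\alpha\sigma t}$ over the holding time at $z$. We write $\mathcal D_\infty$ for the defect in the urn.

Let $(x)_a=x(x+1)\cdots(x+a-1)$ and $\kappa=\mu+\sigma$, and put
$$\gamma_\sigma(n)=\frac{n!}{(1+\sigma)_n},\qquad c_a=\frac{(\kappa)_a}{(1-\kappa)_a},\qquad Q_a(k,l)=\binom n{k-a}\Big/\binom nk .$$
By Stirling's formula, $\gamma_\sigma(n)=\Gamma(1+\sigma)n^{-\sigma}(1+O(1/n))$.

Let $J_d$ be the number of inhibitory activations in an urn burst started at difference $d$. It is a sum of $d$ independent copies of a variable $J\ge1$ with $\mathbb E\,t^J=1-\sqrt{1-t}$. We define
$$F(k,l)=\begin{cases}\gamma_\sigma(n)\Big[1+2\sum_{a\ge1}c_aQ_a(k,l)\Big],&d\le0,\\[4pt] \mathbb E\,g(l+J_d),&d>0,\end{cases}\qquad g(k)=F(k,k). \tag{14}$$

For real $\kappa<\frac12$, $c_a$ is the mean of $\cos2a\vartheta$ under the density proportional to $(\sin\vartheta)^{-2\kappa}$ on $(0,\pi)$. This classical integral is the autocorrelation formula of [20]. We have $\sum_{a\in\mathbb Z}\binom{2k}{k-a}\cos2a\vartheta=(2\cos\vartheta)^{2k}$, and the mean of $\cos^{2k}\vartheta$ is $(\frac12)_k/(1-\kappa)_k$. Therefore
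$$g(k)=\gamma_\sigma(2k)\,\gamma_{-\kappa}(k). \tag{15}$$
This is an identity between rational functions, so it also holds for complex parameters.

Fix $0<\zeta\le\epsilon/30$, with $\zeta\le\frac32-\tau$ when $\rho<1$. We use two ranges of parameters, each with a growth exponent $\omega$:

* (I) $\sigma=0$ and a fixed $\mu\in(0,\frac12)$, with $\omega=\mu$.
* (II) Complex $|\mu|,|\sigma|\le\zeta$, with $\omega=3\zeta$. The estimates are uniform in this range.

**Lemma 3.** *In both ranges:*

*(i) $\mathcal D_\infty F=0$ off the diagonal, and $|F|\le C(1+n+d^2)^\omega$.*

*(ii) Take a state with $d>0$, or with $-\sqrt n\le d<0$ and $n\ge4$. At two of its neighbors with the same $d$, the values of $F$ differ by at most $Cn^{\omega-1}$. At the two neighbors accessible to the urn, they differ by at most $C(n+d^2)^{\omega-1/2}$.*

*(iii) For $k\ge1$,*
$$\mathcal D_\infty F(k,k)=\Psi\,\frac{g(k)}{\sqrt k}+O(k^{\omega-1}),\qquad \Psi(\mu,\sigma)=-\theta\Phi(-\mu)-(1-\theta)\Phi(\mu+\sigma). \tag{16}$$

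*Proof. The side $d>0$.* Harmonicity is the Markov property. Equation (15) gives $|g(j)|\le C(1+j)^\omega$ and $|g(j+1)-g(j)|\le C(1+j)^{\omega-1}$. The generating function of $J$ gives
$$P(J>i)\le C(1+i)^{-1/2},\qquad \mathbb EJ_d^{\,\omega}\le Cd^{2\omega},\qquad \mathbb EJ_d^{\,\omega-1/2}\le Cd^{2\omega-1}.$$
This proves (i). The first bound in (ii) follows from $l+J_d\ge k\ge n/2$. Next,
$$\mathbb E|g(j+J)-g(j)|\le C\sum_{i\ge0}(1+j+i)^{\omega-1}(1+i)^{-1/2}\le C(1+j)^{\omega-1/2}.$$
Taking $j=l+J_d$ bounds $|F(k+1,l)-F(k,l)|$ by $C\min(n^{\omega-1/2},d^{2\omega-1})$. By harmonicity, this is half the difference in the second bound of (ii).

The Beta integral gives $\gamma_{-\mu}(k)=1+\mu\int_0^1(1-t^k)(1-t)^{-1-\mu}dt$. Hence
$$\mathbb E\,\gamma_{-\mu}(k+J)-\gamma_{-\mu}(k)=\mu\,B(k+1,\tfrac12-\mu), \tag{17}$$
where $B$ is the Beta function. Up to $O((1+k)^{\omega-1})$, $g(k)$ is a constant multiple of $\gamma_{-\mu}(k)$. So $F(k+1,k)$ and $F(k,k-1)$ both equal
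$$g(k)\,[1-\Phi(-\mu)k^{-1/2}]+O(k^{\omega-1}). \tag{18}$$

*The side $d<0$.* Write $Q_a=Q_a(k,l)=\prod_{i<a}\frac{k-i}{l+1+i}$. For $1\le a\le k\le l$ we have $0\le Q_a\le e^{-a^2/n}$ and
$$Q_a(k-1,l)=\frac{k-a}kQ_a,\quad Q_a(k,l-1)=\frac{l+a}lQ_a,\quad Q_a(k-1,l-1)=\Big(1-\frac{a^2+a|d|}{kl}\Big)Q_a. \tag{19}$$
The first two identities, with $\gamma_\sigma(n)=\frac n{n+\sigma}\gamma_\sigma(n-1)$, give harmonicity.

Put $\omega'=\mu$ in (I) and $\omega'=2\zeta$ in (II). Then $|c_a|\le Ca^{2\omega'-1}$ and $|\gamma_\sigma(n)|\le Cn^{\omega-\omega'}$. For each fixed $i\ge0$,
$$\sum_{a\ge1}a^{2\omega'-1+i}e^{-a^2/n}\le Cn^{\omega'+i/2}.$$
The case $i=0$ completes (i). The states in (ii) have $k,l\ge n/4$, so (ii) follows from Eq. (19) and the cases $i=0,1,2$.

Equation (19) also gives
$$F(k-1,k)=\gamma_\sigma(2k-1)\Big[\gamma_{-\kappa}(k)-\frac2k\sum_{a\ge1}a\,c_aQ_a(k,k)\Big]. \tag{20}$$
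Here $ac_a=\frac{\Gamma(1-\kappa)}{\Gamma(\kappa)}a^{2\kappa}(1+O(1/a))$. Moreover,
$$|Q_a(k,k)-e^{-a^2/k}|\le Ca^3k^{-2}e^{-a^2/2k}.$$
For $a\le k/2$ this follows by expanding the logarithm of the product, and for larger $a$ it is trivial. Replacing the sum by an integral therefore gives
$$\frac2k\sum_{a\ge1}a\,c_aQ_a(k,k)=\Gamma(1-\kappa)\Phi(\kappa)k^{\kappa-1/2}+O(k^{\omega'-1}).$$
So $F(k-1,k)$ and $F(k,k+1)$ both equal
$$g(k)\,[1-\Phi(\kappa)k^{-1/2}]+O(k^{\omega-1}). \tag{21}$$
On the diagonal the prefactor in $\mathcal D_\infty$ is $1+O(1/k)$. Averaging Eqs. (18) and (21) with weights $\theta$ and $1-\theta$ proves (iii). ∎

Let $G=\partial_\mu F$ at $\mu=\sigma=0$. By Cauchy's formula, $G$ satisfies Lemma 3(i) and (ii) with $\omega=3\zeta$. On the diagonal, $G(k,k)=H_k=\sum_{i=1}^k1/i$.

**Lemma 4.** *Let $F$ have real parameters in (I) or (II) with $\sigma\ge0$, or let $F=G$. The mean sum of $|\mathcal DF|$ over an excursion is at most $C\eta R^{2\omega-1}$. If a cycle starts at $(k,k)$ with $1\le k\le R^2/2$ and ends at $(k',k')$ after a time $t'$, then*
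$$\mathbb E\big[e^{-\alpha\sigma t'}F(k',k')\big]-F(k,k)=\mathcal D_\infty F(k,k)+O(\eta R^{2\omega-1}). \tag{22}$$

*Proof.* By Lemma 1, off the diagonal $\mathcal DF$ vanishes except at states of the box covered by Lemma 3(ii). At such a state, replace each jump that the urn cannot make by the urn jump with the same increment of $d$. The resulting law is determined by $b$. Accounting also for the prefactor, we obtain
$$|\mathcal DF|\le C|v-v_\infty|\frac{R^{2\omega}}n+C|b-b_\infty|(n+d^2)^{\omega-1/2}\le CR^{2\omega}\Big(\frac{1+\iota R}{w|d|}+\frac1N\Big).$$
Summing over $1\le|d|\le R$ with Lemma 2(i) proves the first claim.

On the diagonal, the activation rates are those of the urn times $1+O(k/N)$. By Eqs. (18) and (21), this changes the defect by $O(k^{\omega+1/2}/N)=O(\eta R^{2\omega-1})$. Equation (22) follows by optional stopping. This is justified because, during the cycle, $|F|\le C(1+k+\lambda+\max d^2)^\omega$, which is integrable by Lemma 2(i) since $\omega<\frac12$. ∎

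We have $\eta R^{8\zeta}\to0$. For the functions (14) with real parameters and $\sigma\ge0$, Eqs. (16) and (22) therefore imply
$$\mathbb E\big[e^{-\alpha\sigma t'}g(k')\big]-g(k)=\frac{g(k)}{\sqrt k}\,[\Psi(\mu,\sigma)+o(1)] \tag{23}$$
as $k,M\to\infty$ with $k\le R^2/2$. By Eq. (5), $\Psi(\mu,0)$ has the sign of $\mu\,[\rho-\Omega(\mu)]$.

### C. Avalanche distributions

We prove Theorem 1. The event $A>s$ is decided within the first $2s+1$ events. By Lemma 2(ii), it suffices to prove the statements on $A$ for the hybrid.

Let $k_0,k_1,\dots$ be the levels of the successive visits to the diagonal, and $t_0,t_1,\dots$ their times. For $1\le x\le R^2/2$, put
$$\nu=\min\{j:k_j=0\text{ or }k_j>x\},\qquad P_x=P(k_\nu>x).$$
For fixed $K$, a cycle from a level in $\{1,\dots,K\}$ ends at $0$ with probability bounded below uniformly in $M$. The mean number of visits to these levels is therefore bounded. For the same reason, $\mathbb E\nu<\infty$ for each $x$ and $M$.

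*Preliminary bounds for $\rho\le1$.* The following bounds hold with the same constants whether the process starts at $(1,0)$ or at any diagonal level up to $x$.

Take $\mu=-\zeta$ and $\sigma=0$, so that $\Psi>0$ and $0<g\le1$. Sum Eq. (23) over the cycles. The levels below a large fixed $K$ contribute a bounded amount, so
$$\mathbb E\sum_{j<\nu}k_j^{-1/2-\zeta}\le C. \tag{24}$$

Put $\mu_*=\tau-1$ and fix $\mu'\in(\mu_*,\frac12)$. Again $\Psi(\mu',0)>0$, and the same summation gives
$$x^{\mu'-1/2}\,\mathbb E\nu\le C(1+\mathbb Ek_\nu^{\mu'}).$$
For $K\ge2$, a cycle from a level at most $x$ to a level $k'>Kx$ has $\lambda\ge k'/2$. Lemma 2(i) thus gives
$$\mathbb Ek_\nu^{\mu'}\le(Kx)^{\mu'}P_x+C(Kx)^{\mu'-1/2}(1+\mathbb E\nu),$$
with $C$ independent of $K$. For $K$ large, the last two inequalities combine to give
$$\mathbb Ek_\nu^{\mu'}\le C(1+x^{\mu'}P_x),\qquad 1+\mathbb E\nu\le C\sqrt x\,(P_x+x^{-\mu'}). \tag{25}$$

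An avalanche that reaches a level above $s$ has $A>s$. Conversely, if $k_\nu=0$ and $A>s$, the sum of $\min(\lambda,s)$ over the first excursion and the $\nu$ cycles is at least $s$. Each term has conditional mean at most $C\sqrt s$. Markov's inequality and Eq. (25) give
$$P_s\le P(A>s)\le P_x+C\sqrt{x/s}\,(P_x+x^{-\mu'}). \tag{26}$$

*Case $\rho<1$.* Take $g=\gamma_{-\mu_*}$, for which $\Psi=0$. Since $\mu_*-1\le-\frac12-\zeta$, Eqs. (16), (22), (24) and (25) give
$$|\mathbb Eg(k_\nu)-\mathbb Eg(k_0)|\le C+C\eta\,x^{\mu_*}P_x. \tag{27}$$
We have $\mathbb Eg(k_\nu)\ge cx^{\mu_*}P_x$ and $\eta\to0$. Hence $P_x\le Cx^{-\mu_*}$, both from $(1,0)$ and from any fixed level.

For the lower bound, start at a fixed level $K$ so large that Eq. (27) gives $\mathbb Eg(k_\nu)\ge2$ for all large $M$ and all $x\ge K$. Since $g(0)=1$, Hölder's inequality and Eq. (25) yield
$$1\le\mathbb E[g(k_\nu);k_\nu>x]\le C\,(x^{\mu'-\mu_*})^{\mu_*/\mu'}P_x^{1-\mu_*/\mu'}.$$
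Thus $P_x\ge cx^{-\mu_*}$. From $(1,0)$, the event $k_0=K$ has probability bounded below, so the same bound holds for an avalanche. Equation (26) with $x=s$ proves Eq. (6).

*Case $\rho=1$, sizes.* Differentiate Eqs. (17) and (20) at $\mu=\sigma=0$, and use $B(k,\frac12)=4^k/[k\binom{2k}k]$. This gives
$$G(k,k-1)=H_{k-1}+B(k,\tfrac12),\qquad G(k-1,k)=H_k+\tfrac1k-B(k,\tfrac12).$$
The sum of these two values is $2H_k$, and $G(1,0)=2$. With $u=u_E^+=u_I^+$, it follows that
$$\mathcal D_\infty G(k,k)=\varphi(k):=\frac{\beta u}{(\alpha+\beta u)(k+1)} .$$
By Lemma 4 and $1+\mathbb E\nu\le CR$,
$$\mathbb EH_{k_\nu}=2+\mathbb E\sum_{j<\nu}\varphi(k_j)+O(\eta R^{6\zeta}). \tag{28}$$
By Eq. (25), the left side is $P_x\ln x+O(P_x+x^{-\mu'})$. By Eq. (24), the right side is bounded. Hence $P_x=O(1/\ln x)$. In particular, the urn dies out almost surely. Define
$$c_*=2+\mathbb E^{\rm urn}\sum_{j:\,k_j>0}\varphi(k_j).$$
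This is finite by Eq. (24). It is at least $2$, and it equals $2$ when $u=0$.

For fixed $j_0$, the terms $j<j_0$ in Eq. (28) converge to their urn values as $x,M\to\infty$. By the Markov property and Eq. (24), the remaining terms contribute at most $CP(\nu>j_0)$. The upper limit of this quantity tends to $0$ as $j_0\to\infty$, because the urn dies out. Thus $P_x\ln x\to c_*$. Equation (26) with $x=s/\ln s$ proves Eq. (7).

*Case $\rho=1$, durations.* An urn avalanche has finitely many events and its duration has no atoms. So $P(T>t)$ converges to its urn value, and we now work in the urn.

We have $\Phi(x)=\sqrt\pi\,x\,(1-2x\ln2+O(x^2))$. By the implicit function theorem, for small $y>0$ the equation $\Psi(-y,\sigma)=0$ has a solution $\sigma=4y^2\ln2+O(y^3)$. For these parameters $g$ is bounded and $g(0)=1$, so
$$\mathbb Ee^{-\alpha\sigma T}=F(1,0)+\mathbb E\sum_{j:\,k_j>0}e^{-\alpha\sigma t_j}\,\mathcal D_\infty F(k_j,k_j).$$
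The remainder in Eq. (16) is analytic in range (II) and vanishes at the origin. Cauchy's estimates give
$$\mathcal D_\infty F(k,k)=-y\varphi(k)+O(y^2k^{3\zeta-1}),\qquad F(1,0)=1-2y+O(y^2).$$
By Eq. (24) and dominated convergence, $1-\mathbb Ee^{-\alpha\sigma T}\sim c_*y$. The Tauberian theorem [21] states that $1-\mathbb Ee^{-qT}\sim a\sqrt q$ as $q\to0$ implies $P(T>t)\sim a/\sqrt{\pi t}$. Here $a=c_*/\sqrt{4\alpha\ln2}$, which proves Eq. (8).

*Case $\rho>1$.* Choose $y\in(0,\zeta]$ with $\Psi(-y,0)<0$. By Eq. (23), for a large fixed $K$, $\gamma_y(k_j)$ is a supermartingale while $K\le k_j\le R^2/2$. Fix $K'$ with $\gamma_y(K')\le\gamma_y(K)/2$. From $K'$, the level exceeds $R^2/2\ge s$ before falling below $K$ with probability at least $1/2$. Since $P(k_0=K')\ge c$, the claim follows. ∎

### D. Response functions

We prove Theorem 2, first for the hybrid. If infinitely many events occur before time $t$, we set $n_t=\infty$.

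For $p>0$, deactivations contribute $\alpha n[\gamma_p(n-1)-\gamma_p(n)]=\alpha p\gamma_p(n)$ to the generator, while activations decrease $\gamma_p$. Hence $e^{-\alpha pt}\gamma_p(n_t)$ is a supermartingale, and
$$\psi_m(t)=e^{-\alpha pt}\,\mathbb E\gamma_p(n_t)/\gamma_p(2m)$$
is nonincreasing with values in $[0,1]$. We compute the limit of its Laplace transform.

Fix $p,q\in(0,\zeta/2)$. Now let $\nu$ be the first $j$ with $k_j\notin[\sqrt m,R^2/2]$. Then
$$\mathbb E\big[e^{-\alpha(p+q)t_\nu}\gamma_p(2k_\nu)\big]=o(m^{-p}). \tag{29}$$
Indeed, an exit upwards contributes at most $CR^{-2p}$. At an exit downwards, $\gamma_p(2k_\nu)\le Cm^{q/2}\gamma_{p+q}(2k_\nu)$. The supermartingale with parameter $p+q$ bounds this contribution by $Cm^{-p-q/2}$.

Put
$$\Lambda_m=\mathbb E\sum_{j<\nu}e^{-\alpha(p+q)t_j}(k_j/m)^{-p}\,k_j^{-1/2}.$$
Take first $(\mu,\sigma)=(-p,p+q)$. Then $g(k)\le C\gamma_p(2k)$, and $g(k)/g(m)=(k/m)^{-p}(1+o(1))$ for $k\ge\sqrt m$. Summing Eq. (23) over the cycles and using Eq. (29), we find
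$$\Lambda_m\to\frac1{\theta\Phi(p)+(1-\theta)\Phi(q)}. \tag{30}$$

Take next $(\mu,\sigma)=(-p,p)$. Then $\kappa=0$, so $F=\gamma_p(n)$ for $d\le0$. Also $0<F\le1$ everywhere and $\Psi=-\theta\Phi(p)$. Let $Y_t$ be $e^{-\alpha pt}$ times the value of $F$ at time $t$. Let $\mathcal T$ be an independent exponential time of rate $\alpha q$.

Stopping at $\mathcal T$ multiplies the defect at a state of total rate $r$ by $(r+\alpha p)/(r+\alpha p+\alpha q)$. This factor lies in $[0,1]$, and it is $1+O(1/k)$ on the diagonal. Lemma 4 and its proof therefore give
$$\mathbb EY_{\min(\mathcal T,t_\nu)}/\gamma_p(2m)=1-[\theta\Phi(p)+o(1)]\,\Lambda_m. \tag{31}$$

We may replace $Y_{\min(\mathcal T,t_\nu)}$ here by $e^{-\alpha p\mathcal T}\gamma_p(n_{\mathcal T})$, at a cost $o(1)$. On $\mathcal T>t_\nu$, both contributions are bounded by Eq. (29), the second through the supermartingale property. On $\mathcal T<t_\nu$, the two agree unless $d>0$ at time $\mathcal T$. The mean holding time is $(1-v)/(\alpha n)$, so by Lemmas 1 and 2 a cycle spends a mean time at most $C\eta/R$ in $d>0$. This is $o(k^{-p-1/2})$ for $k\le R^2$, and its total effect on Eq. (31) is $o(\Lambda_m)$.

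Equations (30) and (31) now yield
$$\int_0^\infty\alpha q\,e^{-\alpha qt}\psi_m(t)\,dt\to\frac{\Phi(q)}{\Phi(q)+\rho\Phi(p)}. \tag{32}$$

Let $Z_t=\xi'(\rho L_{\alpha t})$. The variable $L_{\alpha\mathcal T}$ is exponential with rate $\Phi(q)$, so the right side of Eq. (32) is $\mathbb Ee^{-pZ_{\mathcal T}}$. The function $t\mapsto\mathbb Ee^{-pZ_t}=\mathbb Ee^{-\rho\Phi(p)L_{\alpha t}}$ is continuous. Helly's selection theorem and the uniqueness of Laplace transforms give $\psi_m(t)\to\mathbb Ee^{-pZ_t}$ for every $t>0$.

Active neurons decay independently, so $n_t$ dominates a binomial variable with parameters $2m$ and $e^{-\alpha t}$. Outside an event whose probability is exponentially small in $m$, we thus have $n_t\ge me^{-\alpha t}$ and
$$\gamma_p(n_t)/\gamma_p(2m)=(n_t/n_0)^{-p}(1+o(1)).$$
On the exceptional event this ratio is at most $Cm^p$, which is negligible. Off that event, $\ln(n_t/n_0)+\alpha t\ge-\ln2$, and its Laplace transform converges to that of $Z_t$ for all $p\in(0,\zeta/2)$. This proves Eq. (9) for the hybrid.

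It follows that $n_t/m$ is tight. Applying the binomial bound from the first time at which $n$ exceeds a given multiple of $m$ shows that $\sup_{t'\le t}n_{t'}/m$ is tight too. Deactivations have intensity $\alpha n$, so the number of events up to time $t$ is of order $m$ in probability. By Lemma 2(ii), the hybrid and the network coincide up to time $t$ with probability tending to one. Equation (9) therefore holds for the network.

Finally, $\mathbb E\xi'(1)=\Phi'(0)=\sqrt\pi$, and
$$\int_0^\infty e^{-qt}\,d\,\mathbb EL_t=\frac1{\Phi(q)}=\frac1{\sqrt\pi}\int_0^\infty\frac{e^{-qt}\,dt}{\sqrt{1-e^{-t}}}.$$
Hence $\mathbb EZ_t=\rho\int_0^{\alpha t}(1-e^{-y})^{-1/2}dy$, which gives Eq. (10). The strong law of large numbers for $\xi$ and $\xi'$ gives $Z_t/t\to\rho\alpha$. ∎
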